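# Near-Optimal Bandit Sequential Posted Pricing via Per-Sale Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each of $T$ rounds, a seller posts prices for one item to $n$ sequential buyers with unknown independent value distributions, and observes only the revenue. Singla and Wang proved regret $O(n^{2.5}\sqrt T\log T)$ for regular buyers and $O(n^{5/3}T^{2/3}\log T)$ for general buyers. We determine the right dependence on $n$ in both settings.

For regular buyers, we give an efficient algorithm with regret $O(\sqrt{nT}\log T)$ and prove an $\Omega(\sqrt{nT})$ lower bound. For general buyers, we show that the minimax regret is $\Theta(n^{1/3}T^{2/3})$, with no logarithmic gap. The main idea is to measure the loss of a price per sale rather than per offer. This loss is convex for a regular buyer, and all buyers together produce at most $T$ sales.

## 1 Introduction

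In sequential posted pricing, a seller approaches buyers in a fixed order and makes each a take-it-or-leave-it offer until one accepts. Such mechanisms are easy to run and earn a constant fraction of the optimal revenue [CHMS10]. Good prices depend on the value distributions, which usually have to be learned. We ask how the cost of learning grows with the number of buyers.

**Sample Complexity.** If the seller has samples of all the values, the answer is known: $\widetilde\Theta(n/\epsilon^2)$ samples are necessary and sufficient for additive error $\epsilon$ [GHTZ21, JKMS24].

**Bandit Learning.** A seller who posts prices never sees a value, and loses revenue while experimenting. Kleinberg and Leighton [KL03] studied this problem for one buyer. Singla and Wang [SW24] introduced the $n$-buyer problem and found the optimal exponents of $T$. Their bounds become nontrivial only when $T$ exceeds $n^5$. We show that learning starts at $T\approx n$, and we find the optimal rates from there on.

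### 1.1 Model and Results

Buyer $i$ has a value $v_i\in[0,1]$, drawn independently across buyers and rounds from a fixed unknown distribution. Let $q_i(p)=\Pr[v_i\ge p]$. Under prices $\mathbf p\in[0,1]^n$, the first buyer with $v_i\ge p_i$ pays $p_i$. The probability of reaching buyer $i$ and the expected revenue are
$$P_i=\prod_{j<i}\bigl(1-q_j(p_j)\bigr),\qquad R(\mathbf p)=\sum_i P_i\,p_i\,q_i(p_i).$$
Let $\mathsf{Opt}=\max_{\mathbf p}R(\mathbf p)$. In round $t$ the seller chooses a price vector and observes only the revenue $\mathrm{Rev}^{(t)}$. The *regret* is $T\cdot\mathsf{Opt}-\mathbf E\sum_t\mathrm{Rev}^{(t)}$. We assume $T\ge\max\{n,2\}$. All hidden constants are absolute.

Write $v(z)=\max\{p:q(p)\ge z\}$. A distribution is *regular* if its revenue curve $z\,v(z)$ is concave on $(0,1]$.

**Main Result 1** (Theorem 3.1). *For $n$ regular buyers, there is a polynomial-time algorithm with regret $O(\sqrt{nT}\log T)$.*

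This improves the main theorem of [SW24] by a factor of $n^2$. To our knowledge, theirs was the best $\sqrt T$-type bound for regular buyers.

**Main Result 2** (Theorem 4.1). *For $n$ arbitrary buyers, there is a polynomial-time algorithm with regret $O(n^{1/3}T^{2/3})$.*

Here general-purpose results already improve on [SW24] once prices are discretized. The binary-feedback algorithm of [AGNZ] yields $\widetilde O(n^{2/3}T^{2/3})$. The $\widetilde O(\sqrt{SAT}+S^2A)$ bound of [ZJD21] for reinforcement learning with $S$ states and $A$ actions yields $\widetilde O(n^{1/3}T^{2/3}+n\sqrt T)$. Main Result 2 removes all logarithms, as well as the second term, which dominates for $T<n^4$.

**Main Result 3** (Theorem 5.1). *For $n\ge2$, every algorithm has worst-case regret $\Omega(\sqrt{nT})$ for regular buyers and $\Omega(n^{1/3}T^{2/3})$ for general buyers.*

The case $n=1$ is known [KL03, LSTW23]. The lower bound of [JKMS24] corresponds to the rate $\sqrt{nT}$, but uses irregular distributions. The only gap we leave is the factor $\log T$ for regular buyers.

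### 1.2 Techniques

**Single Regular Buyer via Per-Sale Convexity.** Selling to a buyer forfeits the revenue from the later buyers, which acts as an unknown cost. For any cost, the loss of a price divided by its sale probability is convex in the price. We use this to design a search that takes any guess of the cost and outputs an optimistic price. All its outputs lie in one fixed set, and this set has few near-optimal prices *for every cost*. We therefore never need to estimate the cost accurately before learning a buyer's price.

**From One Buyer to Sequential Buyers.** We run the search inside an optimistic dynamic program. With $K$ grid prices per buyer, the regret is $O(K\log^2T)$ per buyer plus $O(1/K)$ per round. The second term has no factor $n$ because it is charged to sales. Balancing the two terms gives $\sqrt{nT}\log T$.

### 1.3 Further Related Work

**Regular Distributions.** The characterization of regularity by convexity of $1/q$ is known; see [Ewe13, SS19]. Convex reciprocals are also used for learning in bilateral trade [BDFL26]. Our Lemma 2.3 is a version of the half-concavity of [SW24] that holds on both sides of the cost.

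**Bandits and Reinforcement Learning.** We borrow optimistic dynamic programming [AOM17], subtracting gaps from bonuses [SJ19], and logarithm-free confidence bounds [AB09]. Our search is related to convex bandits [AFHKR11] and zooming [KSU08]. Our lower bound combines the shifted buyers of [JKMS24] with perturbed equal-revenue curves in the style of [KL03].

**Richer Feedback.** When inspected values are observed, $\widetilde O(\sqrt{nT})$ regret is achievable for strongly monotone problems [HG26], and $\widetilde O(\sqrt T)$ for the prophet inequality [Wan26]. These algorithms do not apply to revenue feedback.

## 2 A Single Buyer with Regular Distribution

Fix a regular buyer with sale probability $q$. Let $K\ge2$ be a power of two, $\gamma=1/K$, and $x_0\in(0,\gamma]$. We use the grid
$$G=\{x_j=x_0+j\gamma:\ 0\le j<K\},$$
with top price $\tau=x_{K-1}$. For a cost $c\in[0,\tau]$, define the *profit* and the *per-sale loss*
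$$\pi_c(x)=(x-c)q(x),\qquad \delta_c(x)=\frac{\max_G\pi_c-\pi_c(x)}{q(x)},$$
with $\delta_c(x)=\infty$ if $q(x)=0$. Note that $\max_G\pi_c\ge\pi_c(\tau)\ge0$.

Call estimates $\hat q(x)$ with widths $\omega(x)>0$ *valid* if, for all $x\in G$,
$$|\hat q(x)-q(x)|\le\omega(x)\qquad\text{and}\qquad\omega(x)\ge\gamma q(x).$$

**Theorem 2.1.** *There is a set $A\subseteq G$, depending only on $q$ and $G$, with the following properties.*

*(i) Given any cost $c\in[0,\tau]$ and any valid estimates, Algorithm 1 below returns a price $p\in A$ and a number $g$ with*
$$\max_G\pi_c\le g\le\pi_c(p)+16\,\omega(p).$$

*(ii) For every $c^*\in[0,\tau]$,*
$$\sum_{x\in A}\frac1{\delta_{c^*}(x)+\gamma}=O(K\log K).$$

The costs $c$ and $c^*$ need not be related.

### 2.1 Per-Sale Convexity

Let $h=1/q$, with values in $[1,\infty]$. We include a proof of the following known fact.

**Lemma 2.2.** *A distribution is regular if and only if $h$ is convex on $[0,1]$.*

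*Proof.* The epigraph of $h$ is $\{(p,t):t\ge1,\ 0\le p\le v(1/t)\}$. It is convex exactly when $t\mapsto v(1/t)$ is concave. If $r$ is the revenue curve, then $v(1/t)=t\,r(1/t)$. The perspective transform $r\mapsto t\,r(1/t)$ preserves concavity and is its own inverse. ∎

Consequently, for every $g\ge0$ and every $c$, the function
$$e(x)=\bigl(g-\pi_c(x)\bigr)h(x)=g\,h(x)-(x-c)\tag{1}$$
is convex on the interval where $q>0$. In particular, $\delta_c$ is convex there.

**Lemma 2.3.** *Let $w>0$, $a=b-w\ge0$ and $p\in[b,b+w]$. Then*
$$\pi_c(p)\le\max\{0,\ \pi_c(b),\ 2\pi_c(b)-\pi_c(a)\}.$$

*Proof.* We may assume $q(p)>0$. Let $g$ be the right-hand side, let $D=g-\pi_c$, and let $e=Dh$ as in (1). By the choice of $g$, we have $D(b)\ge0$ and $D(a)\le2D(b)$. Since $h(a)\le h(b)$, it follows that $e(a)\le2e(b)$. With $\lambda=(p-b)/w\in[0,1]$, convexity gives
$$e(p)\ge e(b)+\lambda\bigl(e(b)-e(a)\bigr)\ge(1-\lambda)e(b)\ge0.$$
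Hence $\pi_c(p)\le g$. ∎

### 2.2 Main Sub-Routine: Proof of Theorem 2.1

A *cell* $(b,w)$ is the set $G\cap[b,b+w)$, where $w=2^r\gamma$ and $b=x_j$ with $2^r\mid j$. If $r\ge1$, we also require $j>0$, so that $a=b-w$ is a grid price. Put $\hat\pi(x)=(x-c)\hat q(x)$ and $\pi^\pm=\hat\pi\pm\omega$.

- A singleton cell has one *probe*, $b$, and *score* $\pi^+(b)$.
- Any other cell has probes $a$ and $b$, and score $\max\{\pi^+(b),\,2\pi^+(b)-\pi^-(a)\}$.

> **Algorithm 1: Optimistic search.** Input: cost $c$, estimates $\hat q$, widths $\omega$.
> 1. Partition $G$ into the cells $\{x_0\},\{x_1\},\{x_2,x_3\},\dots,\{x_{K/2},\dots,x_{K-1}\}$.
> 2. Take a cell with the highest score, $g$. If $g\le0$, return $(\tau,0)$.
> 3. If a probe $x$ of this cell satisfies $g\le\hat\pi(x)+15\omega(x)$, return $(x,g)$.
> 4. Otherwise, replace the cell by its two halves and go to Step 2.

A singleton always passes Step 3, so there are fewer than $K$ splits. The next definition describes which cells can be split, without reference to the estimates.

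**Definition 2.4.** A non-singleton cell with probes $a<b$ is *critical* if there exist $c\in[0,\tau]$ and $g>0$ such that $D=g-\pi_c$ satisfies
$$D\ge0\text{ on }G,\qquad D(a)\ge\tfrac32D(b),\qquad D(b)\ge14\gamma\,q(b).$$
The set $A$ consists of $\tau$, the probes of the initial cells, and the prices $b\pm w/2$ for all critical cells $(b,w)$.

**Lemma 2.5.** *For every $c^*\in[0,\tau]$ and $\epsilon\ge\gamma$,*
$$|\{x\in A:\delta_{c^*}(x)\le\epsilon\}|=O\bigl(\sqrt{\epsilon/\gamma}\,\log K+\epsilon/\gamma\bigr).$$

We prove this lemma in Section 2.3, after deducing the theorem.

*Proof of Theorem 2.1.* (i) Validity and $|x-c|\le1$ give $\pi^-\le\pi_c\le\pi^+$. By Lemma 2.3, the highest score $g$ always satisfies $\max_G\pi_c\le\max\{0,g\}$. This proves the lower bound on the returned number. The upper bound follows from $\pi_c(\tau)\ge0$ in Step 2, and from $\hat\pi\le\pi_c+\omega$ in Step 3.

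The probes of the two halves of $(b,w)$ lie in $\{b,b\pm w/2\}$. To prove $p\in A$, it therefore suffices to show that every split cell is critical.

At a split, $g>0$ and $D=g-\pi_c\ge0$ on $G$. Since Step 3 failed, $D(x)>14\omega(x)$ at both probes. In particular, $D(b)\ge14\gamma q(b)$. Also $g>\pi^+(b)$, so $g=2\pi^+(b)-\pi^-(a)$. Hence
$$2D(b)-D(a)=g-2\pi_c(b)+\pi_c(a)\le4\omega(b)+2\omega(a)\le\tfrac27D(b)+\tfrac17D(a).$$
This rearranges to $D(a)\ge\frac32D(b)$.

(ii) By Lemma 2.5, prices with $\delta_{c^*}\le\gamma$ contribute $O(K\log K)$. For $1\le r\le\log_2K$, prices with $2^{r-1}\gamma<\delta_{c^*}\le2^r\gamma$ contribute $O(2^{-r/2}K\log K+K)$. Prices with $\delta_{c^*}>1$ contribute at most $K$. The total is $O(K\log K)$. ∎

### 2.3 Counting Critical Cells: Proof of Lemma 2.5

We show that the slope of $h$ must increase noticeably just after a critical cell. Where the per-sale loss is small, $h$ is almost linear, so this can happen only a few times.

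Write $g^*=\max_G\pi_{c^*}$ and $\delta(x)=\delta_{c^*}(x)=g^*h(x)-(x-c^*)$. By convexity, $I=\{x\in G:\delta(x)\le\epsilon\}$ consists of consecutive grid prices, and $h$ is finite on $I$.

Fix a width $w\ge2\gamma$. Among the cells $(b,w)$ for which $b-w/2$ or $b+w/2$ lies in $I$, at most two have $b\notin I$. So it suffices to count the critical cells with $b\in I$. Let $y_0<\dots<y_m$ be the prices in $I$ whose grid index is divisible by $w/\gamma$. If there are none, there is nothing to count.

**Step 1: The increments of $h$ are nearly constant.** The increments $\eta_j=h(y_j)-h(y_{j-1})$ are nondecreasing in $j$. So are the numbers
$$g^*\eta_j-w=\delta(y_j)-\delta(y_{j-1}).$$
Since $0\le\delta\le\epsilon$ on $I$, summing the first $j$ and the last $m-j+1$ of these numbers gives
$$-\frac\epsilon j\le g^*\eta_j-w\le\frac\epsilon{m-j+1}.$$
With $k=\lceil\sqrt{\epsilon/\gamma}+3\epsilon/w\rceil$, we obtain
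$$|g^*\eta_j-w|\le\epsilon/k\le w/3\qquad\text{for }k\le j\le m-k.\tag{2}$$
In this range the $\eta_j$ are positive and within a factor $2$ of each other. Call $j$ *interior* if $k+10\le j\le m-k-8$. At most $2k+18$ indices are not interior.

**Step 2: A critical cell forces a jump.** Let $j$ be interior, and suppose the cell with probes $a=y_{j-1}$ and $b=y_j$ is critical. Take $c,g,D$ from Definition 2.4, and let $e=Dh$.

By (2), $h(a)\ge\eta_{j-10}+\dots+\eta_{j-1}\ge5\eta_j$. Thus $h(b)=h(a)+\eta_j\le\frac65h(a)$, and so
$$e(a)\ge\tfrac32\cdot\tfrac56\,e(b)=\tfrac54e(b).$$
Put $\sigma=e(a)-e(b)=w-g\eta_j$. Since $e(b)\ge14\gamma$, we have $\sigma\ge e(b)/4\ge\frac72\gamma$.

Now use $D(y_{j+8})\ge0$ and the monotonicity of the increments:
$$0\le e(y_{j+8})\le e(b)+8(g\eta_{j+8}-w)\le4\sigma+8(g\eta_{j+8}-w).$$
It follows that $g(\eta_{j+8}-\eta_j)\ge\sigma/2\ge\frac74\gamma$. Moreover, $\sigma>0$ and (2) give $g\eta_j<w\le\frac32g^*\eta_j$, so $g^*>\frac23g$. Therefore
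$$g^*(\eta_{j+8}-\eta_j)\ge\gamma.\tag{3}$$

**Step 3: Counting the jumps.** The left side of (3) is always nonnegative. By (2), its sum over all interior $j$ is at most $8g^*(\eta_{m-k}-\eta_k)\le16\epsilon/k$. So at most $16\epsilon/(k\gamma)\le16\sqrt{\epsilon/\gamma}$ interior indices give critical cells.

Cells of width $w$ thus contribute $O(\sqrt{\epsilon/\gamma}+\epsilon/w)$ prices to $A\cap I$. Summing over $w=2\gamma,4\gamma,\dots$, and adding $\tau$ and the $O(\log K)$ initial probes, proves the lemma. ∎

## 3 $n$ Buyers with Regular Distributions

**Theorem 3.1.** *For $n$ regular buyers, there is a polynomial-time algorithm with regret $O(\sqrt{nT}\log T)$.*

### 3.1 Notation and Discretization

This subsection applies to arbitrary distributions and any integer $K\ge1$. Let $\gamma=1/K$. Buyer $i$ uses the grid
$$G_i=\{\gamma/i+j\gamma:\ 0\le j<K\},$$
whose top price $\tau_i=1-\gamma+\gamma/i$ decreases with $i$.

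The grids are disjoint and exclude $0$, so the revenue identifies who bought, if anyone. This is the price perturbation suggested in [SW24]. We say a price is *offered* when it is posted and its buyer is reached. The seller learns the answer to every offer.

Whether buyer $i$ is reached is independent of $v_i$. We may therefore regard the answers to successive offers of a pair $(i,x)$ as an infinite i.i.d. Bernoulli$(q_i(x))$ sequence drawn in advance. Each round has at most one sale, so
$$\mathbf E\sum_{\text{offers }(i,x)}q_i(x)\le T.\tag{4}$$

For any price vector $\mathbf p$ and any numbers $W_1,\dots,W_n$, with $W_{n+1}=0$,
$$W_1-R(\mathbf p)=\sum_iP_i\bigl[W_i-W_{i+1}-(p_i-W_{i+1})q_i(p_i)\bigr].\tag{5}$$
Indeed, the $i$-th term equals $P_iW_i-P_{i+1}W_{i+1}-P_ip_iq_i(p_i)$.

Let $V_i$ be the best revenue from buyers $i,\dots,n$ using grid prices:
$$V_{n+1}=0,\qquad V_i=V_{i+1}+\max_{x\in G_i}(x-V_{i+1})q_i(x).$$
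Backward induction gives $V_{i+1}\le V_i\le\tau_i$. The next lemma adapts the discretization lemma of [SW24].

**Lemma 3.2.** $\mathsf{Opt}\le V_1+\gamma$.

*Proof.* Suppose that buyers $i+1,\dots,n$ yield at most $V_{i+1}+\gamma$ under any prices. Posting $p$ to buyer $i$ then yields at most
$$V_{i+1}+\gamma+(p-\gamma-V_{i+1})q_i(p).$$
If $p-\gamma\le V_{i+1}$, this is at most $V_i+\gamma$. Otherwise, some $x\in G_i$ lies in $[p-\gamma,p]$, and the last term is at most $(x-V_{i+1})q_i(x)\le V_i-V_{i+1}$. The lemma follows by induction. ∎

### 3.2 $O(\sqrt{nT}\log T)$ Regret Algorithm: Proof of Theorem 3.1

If $\sqrt{T/n}<2\ln T$, the trivial bound $T$ suffices. Otherwise, let $K\ge2$ be the largest power of two not exceeding $\sqrt{T/n}/\ln T$, and let $L=8\ln T$.

For a pair $(i,x)$ with $N$ past offers, let $\hat q_i(x)$ be the fraction accepted, or $0$ if $N=0$. Set
$$\rho=\sqrt{\frac L{N+1}},\qquad \omega_i(x)=2\rho\sqrt{\hat q_i(x)}+\rho^2+\gamma\hat q_i(x).$$

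> **Algorithm 2: Regular buyers.** In each round:
> 1. Set $\bar V_{n+1}=0$.
> 2. For $i=n,\dots,1$, run Algorithm 1 on $G_i$ with input $(\bar V_{i+1},\hat q_i,\omega_i)$ to obtain $(p_i,g_i)$. Set $\bar V_i=\min\{\tau_i,\bar V_{i+1}+g_i\}$.
> 3. Post $\mathbf p$ and update the statistics of the offered pairs.

Since $g_i\ge0$, the cost given to buyer $i$ always lies in $[0,\tau_i]$. A round takes $O(nK\log K)$ operations.

**Step 1: Concentration.** The Bernoulli relative entropy satisfies $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. By the Chernoff bound, for a fixed pair and a fixed $N\ge1$, the inequality
$$\bigl|\sqrt{\hat q}-\sqrt q\bigr|\le\rho\tag{6}$$
fails with probability at most $2e^{-N\rho^2}\le2T^{-4}$. It always holds for $N=0$.

Call a round *good* if (6) holds for all pairs at its start and at the start of all earlier rounds. Since $nK\le T$, all rounds are good with probability at least $1-2T^{-2}$. The other rounds therefore contribute $O(1)$ regret.

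Inequality (6) implies $|\hat q-q|\le2\rho\sqrt{\hat q}+\rho^2$, and hence also $\gamma q\le\gamma\hat q+|\hat q-q|\le\omega$. So the estimates are valid in good rounds. Using $\sqrt{\hat q}\le\sqrt q+\rho$ and $\gamma\le\frac12$, we also get
$$\omega\le2\rho\sqrt q+4\rho^2+2\gamma q.\tag{7}$$

**Step 2: The regret of a good round.** We claim that $\bar V_i\ge V_i$ for all $i$. If this holds for $i+1$, Theorem 2.1(i) gives
$$\bar V_{i+1}+g_i\ge\max_{x\in G_i}\bigl[xq_i(x)+(1-q_i(x))\bar V_{i+1}\bigr]\ge V_i.$$
Since also $\tau_i\ge V_i$, the claim follows.

Let $\Delta_i(x)=V_i-V_{i+1}-(x-V_{i+1})q_i(x)\ge0$. Applying (5) to $\bar V$ and to $V$, and using Theorem 2.1(i), gives
$$\bar V_1-R(\mathbf p)\le16\sum_iP_i\,\omega_i(p_i),\qquad V_1-R(\mathbf p)=\sum_iP_i\,\Delta_i(p_i).$$
Subtract the second relation from twice the first. Since $\bar V_1\ge V_1$,
$$V_1-R(\mathbf p)\le\sum_iP_i\bigl(32\,\omega_i(p_i)-\Delta_i(p_i)\bigr).$$

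Goodness, prices and widths are determined by the past, and $P_i$ is the conditional probability that $p_i$ is offered. With Lemma 3.2, this yields
$$\text{Regret}\le\gamma T+O(1)+\mathbf E\sum_{\substack{\text{offers }(i,x)\\\text{in good rounds}}}\bigl(32\,\omega_i(x)-\Delta_i(x)\bigr).\tag{8}$$

**Step 3: Summing over prices.** Fix a pair $(i,x)$ and write $q=q_i(x)$. Let $\delta$ be its per-sale loss at the true cost $c^*=V_{i+1}$, so that $\Delta_i(x)=q\delta$ if $q>0$. The pair's offers in good rounds are its first $N$ offers, for some $N\le T$. By (7), their contribution to (8) is at most
$$\sum_{k=1}^N\Bigl(64\sqrt{\tfrac{qL}k}+\tfrac{128L}k+64\gamma q-\Delta_i(x)\Bigr)\le128\sqrt{qLN}+128L(1+\ln T)+64\gamma qN-N\Delta_i(x).$$
For $q>0$, AM–GM gives $128\sqrt{qLN}\le qN(\delta+\gamma)+4096L/(\delta+\gamma)$. So the contribution is at most
$$\frac{4096L}{\delta+\gamma}+128L(1+\ln T)+65\gamma qN.$$
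This bound also holds when $q=0$.

In good rounds, buyer $i$ is offered only prices from that buyer's set $A$ in Theorem 2.1. By part (ii), the first terms sum to $O(nLK\log K)$. The second terms sum to $O(nKL\log T)$. By (4), the third terms have expected sum at most $65\gamma T$. Hence
$$\text{Regret}=O\bigl(T/K+nK\log^2T\bigr)=O(\sqrt{nT}\log T).\qquad∎$$

## 4 $n$ Buyers with General Distributions

**Theorem 4.1.** *For $n$ arbitrary buyers, Algorithm 3 has regret $O(n^{1/3}T^{2/3})$.*

**Algorithm Overview.** We estimate each sale probability from the waiting times between sales. This controls its relative error, however small the probability is. Relative underestimates are averaged along the optimal policy with total weight at most one, so no union bound is needed.

Use the grids of Section 3.1 with $K=\lceil(T/n)^{1/3}\rceil$, and put $f_s=\sqrt K\,s^{1/4}$. For a pair $(i,x)$, let $N_s$ be the number of its offers up to and including its $s$-th sale.

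> **Algorithm 3: General buyers.** Stop whenever $T$ rounds have been played.
>
> *Warm-up.* Run stages $j=0,\dots,K-1$. In stage $j$, post $\gamma/i+j\gamma$ to buyer $i$ if this pair has fewer than four sales, and post $\tau_i$ otherwise. End the stage once it has had $nK$ rounds with no sale. Mark each pair $(i,\gamma/i+j\gamma)$ that still has fewer than four sales as *discarded*.
>
> *Main phase.* In each round:
> 1. Set $u_i(x)=0$ for discarded pairs. For any other pair, with $s\ge4$ sales so far, set $u_i(x)=\min\{1,(s+f_s)/N_s\}$.
> 2. Set $\bar V_{n+1}=0$. For $i=n,\dots,1$, let $p_i$ maximize $(x-\bar V_{i+1})u_i(x)$ over $x\in G_i$ with $x\ge\bar V_{i+1}$. Let $\bar V_i$ be $\bar V_{i+1}$ plus this maximum.
> 3. Post $\mathbf p$.

By induction $\bar V_i\le\tau_i$, so Step 2 always has a feasible price.

**Lemma 4.2.** *Let $N_s$ be the time of the $s$-th success in i.i.d. trials with success probability $q>0$, and let $X_s=(s+f_s)/(qN_s)$. Then*
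$$\text{(a)}\ \ \mathbf E\sup_{s\ge4}(1-X_s)^+=O(1/K),\qquad\text{(b)}\ \ \sum_{s\ge4}\mathbf E\,(X_s-1-3/K)^+=O(K).$$

### 4.1 Bounding the Regret: Proof of Theorem 4.1

**Warm-up.** A round that sells at a top price loses at most $\gamma$. Each stage has at most $4n+nK$ other rounds. So the warm-up costs at most $\gamma T+5nK^2$.

By Lemma 3.2, a main-phase round has regret at most $\gamma+(V_1-\bar V_1)+(\bar V_1-R(\mathbf p))$. We bound the last two terms in turn.

**Underestimation.** Let $\mathbf x^*$ be the optimal grid prices, with reach probabilities $P_i^*$ and sale probabilities $q_i^*$. Then
$$\bar V_i-\bar V_{i+1}-(x_i^*-\bar V_{i+1})q_i^*\ge-\bigl(q_i^*-u_i(x_i^*)\bigr)^+.$$
If $x_i^*\ge\bar V_{i+1}$, this follows from the choice of $p_i$. Otherwise the left side is nonnegative. So (5), applied to $\bar V$ and $\mathbf x^*$, gives
$$V_1-\bar V_1\le\sum_iP_i^*\bigl(q_i^*-u_i(x_i^*)\bigr)^+.$$

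Terms with $q_i^*=0$ vanish. A discarded pair was offered in all $nK$ no-sale rounds of its stage, so it has $N_4>nK$. Hence, in every main-phase round, the pair $(i,x_i^*)$ satisfies
$$\bigl(q_i^*-u_i(x_i^*)\bigr)^+\le q_i^*\,\mathbf 1[N_4>nK]+q_i^*\sup_{s\ge4}(1-X_s)^+.$$
The right side does not depend on the round. By Markov's inequality and Lemma 4.2(a), its expectation is at most $4/(nK)+O(q_i^*/K)$. Since $\sum_iP_i^*q_i^*\le1$, underestimation costs $O(T/K)$ in total.

**Overestimation.** By (5), $\bar V_1-R(\mathbf p)\le\sum_iP_i(u_i(p_i)-q_i(p_i))^+$. It therefore suffices to bound the expected sum of $(u-q)^+$ over all main-phase offers.

Discarded pairs, which include all pairs with $q=0$, contribute nothing. For any other pair, an offer made when it has exactly $s$ sales contributes at most
$$3q/K+q\,(X_s-1-3/K)^+.$$
By (4), the first terms have expected sum at most $3T/K$. The number of such offers is at most $N_{s+1}-N_s$, which has mean $1/q$ and is independent of $X_s$. By Lemma 4.2(b), the second terms have expected sum $O(K)$ for each of the $nK$ pairs.

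The total regret is $O(T/K+nK^2)=O(n^{1/3}T^{2/3})$. ∎

### 4.2 Waiting-Time Estimates: Proof of Lemma 4.2

For every $\lambda<1$,
$$\mathbf E\,e^{\lambda qN_s}=\Bigl(\frac q{e^{-\lambda q}-1+q}\Bigr)^s\le(1-\lambda)^{-s}.\tag{9}$$

(a) For $m\in\{4,8,16,\dots\}$, let $\xi_m=\max_{m\le s<2m}(1-X_s)^+$. If $1-X_s>z>0$, then $qN_s>s$ and
$$qN_s-s>f_s+zqN_s\ge f_s+zs.$$
The process $qN_s-s$ is a martingale. By (9), $\mathbf Ee^{\lambda(qN_s-s)}\le e^{s\lambda^2}$ for $0\le\lambda\le\frac12$. Doob's maximal inequality with $\lambda=m^{-1/2}$ gives
$$\Pr[\xi_m>z]\le\exp\bigl(2-f_m/\sqrt m-z\sqrt m\bigr).$$
Integrating over $z$ yields $\mathbf E\xi_m\le(e^2/K)\,y_me^{-\sqrt{y_m}}$, where $y_m=K/\sqrt m$. The $y_m$ form a geometric sequence, and $ye^{-\sqrt y}=O(\min\{y,1/y\})$. Hence $\sum_m\mathbf E\xi_m=O(1/K)$.

(b) Let $Z_s=s/(qN_s)$ and $B_s=(Z_s-1)^+$. For $z>1$, Markov's inequality and (9) with $\lambda=1-z$ give
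$$\Pr[Z_s\ge z]\le\bigl(e^{1-1/z}/z\bigr)^s.$$
This is always at most $(e/z)^s$. For $z\le4$ it is also at most $e^{-s(z-1)^2/32}$, because $\ln z-1+1/z=\int_1^z(t-1)t^{-2}dt$. Thus, for $s\ge4$,
$$\mathbf EB_s^3\le\int_0^33t^2e^{-st^2/32}\,dt+\int_4^\infty3z^2(e/z)^s\,dz=O(s^{-3/2}).$$
In particular, $\mathbf EB_s=O(s^{-1/2})$.

With $r_s=f_s/s=\sqrt K\,s^{-3/4}$, we have $X_s-1\le r_s+(1+r_s)B_s$. The terms of (b) with $s<K^2$ are $O(r_s+s^{-1/2})$, and they sum to $O(K)$. For $s\ge K^2$ we have $r_s\le1/K$, so
$$(X_s-1-3/K)^+\le2(B_s-1/K)^+\le2K^2B_s^3.$$
The expectations of these terms also sum to $O(K)$. ∎

## 5 Regret Lower Bounds for $n$ Buyers

**Theorem 5.1.** *Let $T\ge n\ge2$. Every algorithm has regret $\Omega(\sqrt{nT})$ on some instance with regular buyers, and regret $\Omega(n^{1/3}T^{2/3})$ on some instance with general buyers. This holds for atomless distributions, even if the seller observes all $n$ bits $\mathbf 1[v_i\ge p_i]$ in each round.*

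We build both instances by prescribing the per-sale loss. Let $Y=[-\frac12,\frac58)$, $k\ge2$ and $0<\epsilon\le1$. A family of 1-Lipschitz functions $\psi_0,\dots,\psi_k:Y\to[0,\frac14]$ is *$\epsilon$-hard* if:

1. Each of $\psi_1,\dots,\psi_k$ vanishes somewhere in $[\frac18,\frac12]$.
2. The sets $J_\theta=\{y:\psi_\theta(y)<\epsilon\}$, for $\theta\in[k]$, are disjoint subsets of $[\frac18,\frac58)$.
3. All the functions agree for $y\le\frac18$, and $\sum_{\theta}(\psi_\theta-\psi_0)^2\le36\epsilon^2$ everywhere.

**Lemma 5.2.** *Let $m=n-1$. If an $\epsilon$-hard family exists and $6400\,T\epsilon^2\le mk$, then every algorithm has regret at least $\epsilon T/512$ on some atomless instance, even with all $n$ bits observed. If the functions are convex, the instance is regular.*

*Proof of Theorem 5.1.* For regular buyers, take $k=2$, $\epsilon=\frac1{80}\sqrt{m/T}$, and the convex functions
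$$\psi_0=\psi_1=16\epsilon\,\bigl|y-\tfrac14\bigr|,\qquad\psi_2=16\epsilon\max\bigl\{\tfrac14-y,\ \tfrac13|y-\tfrac12|\bigr\}.$$
They are bounded by $12\epsilon\le\frac14$, agree for $y\le\frac18$, and differ by at most $6\epsilon$. Here $J_1=(\frac3{16},\frac5{16})$ and $J_2=(\frac5{16},\frac58)$.

For general buyers, take $k=\lceil(100T/m)^{1/3}\rceil$, $\epsilon=1/(8k)$, and
$$\psi_0=\epsilon,\qquad\psi_\theta=\min\bigl\{\epsilon,\ |y-\tfrac14-(2\theta-1)\epsilon|\bigr\}.$$
The $J_\theta$ are disjoint intervals in $[\frac14,\frac12]$, and $\psi_\theta=\psi_0$ outside $J_\theta$.

Both families satisfy the hypotheses of Lemma 5.2, which gives the two bounds. ∎

*Proof of Lemma 5.2.* **The instance.** Buyer $n$ is uniform on $[0,1]$. Let $g=1/(32m)$, and let $c_i=\frac14+(m-i)g\in[\frac14,\frac9{32})$ for $i\le m$. On $Y$, define
$$H_\theta(y)=\max\Bigl\{g,\ y+\psi_\theta(y)+\frac{(y-1/2)^+}{5/8-y}\Bigr\}.$$
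A buyer $i\le m$ of *type* $\theta$ has $q_i(p)=g/H_\theta(p-c_i)$ for $0\le p<c_i+\frac58$, and $q_i(p)=0$ for larger $p$.

The function $H_\theta$ is continuous and nondecreasing. It equals $g$ at $-c_i$ and tends to infinity at $\frac58$. So $q_i$ defines an atomless distribution on $[0,1]$. If $\psi_\theta$ is convex, then so is $H_\theta$, and the distribution is regular by Lemma 2.2.

Draw the types $\theta_1,\dots,\theta_m$ independently and uniformly from $[k]$.

**The regret of a round.** Write $y_i=p_i-c_i$ and $q_i=q_i(p_i)$. Apply (5) with $W_n=\frac14$ and $W_i=c_i+g$ for $i\le m$, so that $W_{i+1}=c_i$. The last bracket is $\frac14-p_n(1-p_n)\ge0$. For $i\le m$, the bracket is $\Delta_i=g-y_iq_i$. It equals $g$ if $y_i\ge\frac58$, and otherwise
$$\Delta_i=q_i\bigl(H_{\theta_i}(y_i)-y_i\bigr)\ge q_i\,\psi_{\theta_i}(y_i)\ge0.$$
By Condition 1, some price vector makes all brackets zero. Hence $\mathsf{Opt}=W_1$, and the round has regret at least $\sum_{i\le m}P_i\Delta_i$.

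Let $B=\{i\le m:y_i\notin J_{\theta_i}\}$. For $i\in B$ we have both $\Delta_i\ge\epsilon q_i$ and $\Delta_i\ge g-q_i$, which together give $\Delta_i\ge\epsilon g/2$. Every other buyer $i\le m$ has $q_i\le8g$. There are two cases.

- If $\sum_{i\in B}P_iq_i\ge\frac14$, the regret is at least $\epsilon/4$.
- Otherwise, $P_i\ge1-\frac14-8gm=\frac12$ for all $i\le m$.

In both cases, the round has regret at least $\epsilon g|B|/4$.

**The information about one buyer.** Fix $i\le m$ and the types of the other buyers. For $\theta\in\{0,\dots,k\}$, let $\mathbf P_\theta$ be the law of the history when buyer $i$ has type $\theta$.

The law of this buyer's bit depends on $\theta$ only if $y_i\in(\frac18,\frac58)$. There $H_\theta\ge\frac18$ and $g/H_\theta\le\frac14$. Using $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$,
$$\mathrm{kl}\Bigl(\frac g{H_0},\frac g{H_\theta}\Bigr)\le\frac43\cdot\frac{g(H_0-H_\theta)^2}{H_0^2H_\theta}\le\frac43\cdot512\,g\,(\psi_0-\psi_\theta)^2.$$
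The chain rule and Condition 3 give $\sum_{\theta\in[k]}\mathrm{KL}(\mathbf P_0\|\mathbf P_\theta)\le768\,T\epsilon^2/m$.

Let $M_\theta$ count the rounds with $y_i\in J_\theta$. By Condition 2, $\sum_\theta M_\theta\le T$. Pinsker's and Jensen's inequalities give
$$\frac1k\sum_{\theta\in[k]}\mathbf E_\theta M_\theta\le\frac Tk+T\sqrt{\frac{384\,T\epsilon^2}{mk}}\le\frac{3T}4.$$
So each $i\le m$ belongs to $B$ for at least $T/4$ rounds in expectation. The regret, averaged over the types, is at least $m\cdot\frac T4\cdot\frac{\epsilon g}4=\epsilon T/512$. ∎
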